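# Conditional independence in evidence theory can force doubly exponentially many focal elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiroušek and Vejnarová defined conditional independence for basic assignments and proved that it obeys the semigraphoid rules. We give two lower bounds on what it takes to extend this list of rules.

For every $n\ge 23$ we construct an inference rule on $n$ variables, with fewer than $9n$ premises, that fails for a basic assignment on binary variables. Yet on arbitrary finite frames the rule holds for all Bayesian assignments and for all assignments with fewer than $2^{2^{n-13}}$ focal elements. Since a binary frame has only $2^{2^n}$ subsets, this bound is optimal up to the constant 13.

We also prove that deciding whether a rule holds for all basic assignments on binary variables is co-N2EXPTIME-hard and belongs to 2EXPSPACE. Its probabilistic counterpart is known to lie in EXPSPACE.

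*Keywords:* Evidence theory; Conditional independence; Focal elements; Implication problem

## 1. Introduction—motivation

A probability distribution of $n$ binary variables has $2^n$ values, while a basic assignment may have $2^{2^n}-1$ focal elements. To cope with this growth, Jiroušek and Vejnarová [3] developed compositional models in evidence theory, together with a matching notion of conditional independence (see also [16]). They proved that this notion obeys the semigraphoid rules [3, Theorem 1]. For Bayesian assignments it is stochastic conditional independence. For assignments with one focal element it is the embedded multivalued dependency of database theory [2].

How could further rules be found? One might borrow the rules common to these two special cases, test a candidate on assignments with moderately many focal elements, or restrict attention to binary variables and compute. We show that the first method is unsound, and that the other two meet doubly exponential obstacles.

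The closest earlier results concern probability distributions. Studený [13] proved that their independence structures have no finite characterization, and that their rules differ from those of database dependencies. Li [8] and Kühne and Yashfe [4] proved that their implication problem is undecidable. Probabilistic counterexamples may therefore need uncomputably large frames. On binary frames, however, they have at most $2^n$ atoms. There the implication problem lies in EXPSPACE, and Makowski [9] proved it co-NEXPTIME-hard. Our lower bounds are one exponential higher, with the frames still binary.

After fixing notation (Section 2), we measure dependence by the rank of a matrix (Section 3). We then exhibit a four-variable rule that holds in both special cases and fails in evidence theory (Section 4). Section 5 amplifies it, for each $n\ge23$, into a rule that fails on $n$ binary variables but has no counterexample with fewer than $2^{2^{n-13}}$ focal elements. Section 6 proves the complexity bounds.

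## 2. Basic notions

### 2.1. Set notation

Let $N$ be a finite set of variables with finite frames $\mathbf X_i$. For $K\subseteq N$ put $\mathbf X_K=\prod_{i\in K}\mathbf X_i$, where $\mathbf X_\emptyset$ is a one-point set. The frame is *binary* if every $\mathbf X_i=\{0,1\}$. We write unions by juxtaposition and omit braces around single variables. Projections of points and sets are denoted by $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $B\subseteq\mathbf X_K$ and $C\subseteq\mathbf X_L$ is
$$B\bowtie C=\{x\in\mathbf X_{KL}: x^{\downarrow K}\in B,\ x^{\downarrow L}\in C\}.$$
Every $A\subseteq\mathbf X_{KL}$ is contained in $A^{\downarrow K}\bowtie A^{\downarrow L}$.

A *basic assignment* $m$ is the distribution of a random nonempty set $\mathsf A\subseteq\mathbf X_N$. Its *focal elements* are the values of $\mathsf A$; values of random variables are always understood to have positive probability. The assignment is *Bayesian* if all its focal elements are singletons. We write
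$$\xi_K=\mathsf A^{\downarrow K}.$$
The marginal $m^{\downarrow K}$ is the distribution of $\xi_K$, and $\xi_M$ is a function of $\xi_K$ when $M\subseteq K$. Two random variables are called *equivalent* if each is a function of the other.

### 2.2. Conditional independence and inference rules

**Definition 1** ([3, Definition 3]). Let $K,L,M\subseteq N$ be disjoint, with $K,L$ nonempty. The statement $K\perp L\mid M$ holds for $m$ if
$$m^{\downarrow KLM}(A)\,m^{\downarrow M}(A^{\downarrow M})=m^{\downarrow KM}(A^{\downarrow KM})\,m^{\downarrow LM}(A^{\downarrow LM})\tag{1}$$
whenever $A=A^{\downarrow KM}\bowtie A^{\downarrow LM}$, and $m^{\downarrow KLM}(A)=0$ for all other $A\subseteq\mathbf X_{KLM}$.

An empty $M$ is omitted. By [3, Theorem 1], a true statement remains true when $K$ and $L$ are exchanged or replaced by nonempty subsets. We use this without comment. The definition splits into a join part and a stochastic part.

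**Lemma 1.** *The statement $K\perp L\mid M$ holds if and only if both of the following hold:*

(J) $\xi_{KLM}=\xi_{KM}\bowtie\xi_{LM}$ *with probability one;*

(S) $\xi_{KM}$ *and* $\xi_{LM}$ *are stochastically independent given* $\xi_M$.

**Proof.** The last requirement of Definition 1 is (J). If $B\subseteq\mathbf X_{KM}$ and $C\subseteq\mathbf X_{LM}$ have the same projection to $M$, then $B\bowtie C$ has projections $B$ and $C$. The sets occurring in (1) thus correspond bijectively to such pairs. Under (J),
$$m^{\downarrow KLM}(B\bowtie C)=P(\xi_{KM}=B,\ \xi_{LM}=C),$$
so (1) is the defining equation of (S). □

A *rule* consists of finitely many statements, its *premises*, and one more statement, its *conclusion*. A *counterexample* is a basic assignment satisfying the premises but not the conclusion. The rule *holds* for every other assignment.

## 3. Rank of a dependence

### 3.1. Background

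The set $\xi_{KL}$ may carry more information than the pair $(\xi_K,\xi_L)$. Probabilistic arguments therefore cannot be transferred automatically, and we isolate three that can. We express them through the rank of a joint probability table. This is a standard tool; see [12, Section 7] for a recent use with binary variables. For us its advantage over mutual information is that even the weakest dependence has rank at least 2.

**Definition 2.** Let $A$ be a focal element of $m$, and let $K,K',M$ be disjoint. Then $r_A(K,K'\mid M)$ is the rank of the matrix
$$\Big(P\big(\xi_{KM}=B,\ \xi_{K'M}=C\ \big|\ \xi_M=A^{\downarrow M}\big)\Big)_{B,C}.$$

This positive integer is symmetric in $K,K'$ and does not exceed the number of focal elements of $m$. It depends on $A$ only through $A^{\downarrow M}$; for $M=\emptyset$ we write $r(K,K')$. Condition (S) for $K\perp K'\mid M$ says that the rank is 1 for every $A$.

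### 3.2. Formal properties

For disjoint sets we write $(K,K')\preceq(L,L')\mid M$ as an abbreviation for the two statements
$$K\perp K'\mid LM,\qquad K'\perp L\mid L'M.$$

**Lemma 2.** *For every focal element $A$:*

(i) *if $KK'\perp L\mid M$, then $r_A(K,K'\mid LM)=r_A(K,K'\mid M)$;*

(ii) *if $KK'\perp LL'\mid M$, then $r_A(KL,K'L'\mid M)=r_A(K,K'\mid M)\,r_A(L,L'\mid M)$;*

(iii) *if $K\perp K'\mid LM$, then $r_A(K,K'\mid M)\le r_A(L,K'\mid M)$;*

(iv) *if $(K,K')\preceq(L,L')\mid M$, then $r_A(K,K'\mid M)\le r_A(L,L'\mid M)$.*

**Proof.** ad (i). By (J) for $K\perp L\mid M$, the variables $\xi_{KLM}$ and $\xi_{KM}$ are equivalent once $\xi_{LM}$ is fixed. The same holds for $K'$. By (S), the pair $(\xi_{KM},\xi_{K'M})$ has the same distribution given $\xi_{LM}=A^{\downarrow LM}$ as given $\xi_M=A^{\downarrow M}$. The two matrices thus agree up to relabelling and zero rows and columns.

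ad (ii). By (J) for $K\perp L\mid M$, the variable $\xi_{KLM}$ is equivalent to $(\xi_{KM},\xi_{LM})$, and likewise with primes. By (S), the pairs $(\xi_{KM},\xi_{K'M})$ and $(\xi_{LM},\xi_{L'M})$ are independent given $\xi_M$. The matrix on the left is therefore the Kronecker product of those on the right.

ad (iii). Condition throughout on $\xi_M=A^{\downarrow M}$. By (S),
$$P(\xi_{KM}=B,\xi_{K'M}=C)=\sum_D P(\xi_{KM}=B\mid\xi_{LM}=D)\,P(\xi_{LM}=D,\xi_{K'M}=C).$$
The rank of a matrix product does not exceed that of either factor.

ad (iv). Apply (iii) twice and use symmetry. □

## 4. A rule with four variables

Consider the premises
$$a\perp b\mid M,\qquad a\perp b\mid cM,\qquad a\perp b\mid dM,\qquad c\perp d\mid abM.\tag{2}$$
The probabilistic half of the next lemma is known from the classification of independence structures of four variables [10, 14].

**Lemma 3.** *If (2) holds, then (J) holds for $a\perp b\mid cdM$. If moreover $m$ is Bayesian, then $a\perp b\mid cdM$.*

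**Proof.** Take a point of $\xi_{acdM}\bowtie\xi_{bcdM}$. By the second and third premises its projections belong to $\xi_{abcM}$ and $\xi_{abdM}$. By the fourth it belongs to $\xi_{abcdM}$.

In the Bayesian case, let $p$ be the distribution given a value of the variables in $M$. On points whose coordinates have positive marginal probabilities,
$$p(a,b,c,d)=\frac{p(a,b,c)\,p(a,b,d)}{p(a)\,p(b)}=\frac{p(a,c)\,p(a,d)}{p(a)\,p(c)}\cdot\frac{p(b,c)\,p(b,d)}{p(b)\,p(d)}.$$
This factorization gives the required independence. □

The rule "(2) implies $a\perp b\mid cdM$" thus holds for Bayesian assignments and for assignments with one focal element. It does not hold in general.

**Example 1.** Let $M=\emptyset$. Take independent bits $\alpha,\beta$ with $P(\alpha=1)=1/3$ and $P(\beta=1)=1/2$, and put $\gamma=\max(\alpha,\beta)$. Let the random set $\Gamma$ consist of all $x\in\{0,1\}^{abcd}$ satisfying
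$$x_c=1\Rightarrow(x_a,x_b)=(\alpha,0),\qquad x_d=1\Rightarrow(x_a,x_b)=(0,\beta).$$

The first implication describes $\Gamma^{\downarrow abc}$ and the second describes $\Gamma^{\downarrow abd}$, so $\Gamma$ is their join. Their sections at fixed $x_c$, respectively $x_d$, are Cartesian products, and $\Gamma^{\downarrow ab}=\{0,1\}^2$. Hence (J) holds for all four premises.

The values $x_c=x_d=1$ occur together exactly when $\gamma=0$. The projections therefore carry the following information.

| Projection of $\Gamma$ to | Equivalent to |
|---|---|
| one variable, $ab$, $ad$ or $bc$ | a constant |
| $ac$ or $abc$ | $\alpha$ |
| $bd$ or $abd$ | $\beta$ |
| $cd$ | $\gamma$ |
| $acd$ | $(\alpha,\gamma)$ |
| $bcd$ | $(\beta,\gamma)$ |

The table gives (S) for all four premises. Given $\gamma=1$, however, $(\alpha,\beta)$ takes exactly the values $01,10,11$. So $a\perp b\mid cd$ fails. For later use, note that $P(\alpha=1\mid\gamma=1)=1/2$.

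## 5. Number of focal elements

### 5.1. The rule

We add premises that square the rank repeatedly. Each squaring uses Shannon's principle that a perfect cipher needs a key as large as its message [11]. Doubly exponential alphabets also occur in network coding [5]. The difficulty here is to perform $n-13$ squarings with only $n$ binary variables. We therefore reuse seven working variables, and select a stage by the two variables *omitted* from the condition.

Let $n\ge23$ and $k=n-13$. Partition $N$ into
$$V=\{p,p',q,q',t,t',w\},\qquad E=\{e_0,\dots,e_{\lceil k/2\rceil},g_0,g_1\},$$
and a set $Z$ of $\lfloor k/2\rfloor+3$ variables. Put $(p_j,p_j')=(p,p')$ for even $j$ and $(p_j,p_j')=(q,q')$ for odd $j$. We use $a,b,c,d$ as second names for $q,q',t,t'$.

For $0\le j\le k+1$ let
$$E_j=\{e_{\lfloor j/2\rfloor},\ g_{\lceil j/2\rceil\bmod 2}\},\qquad D_j=E\setminus E_j,\qquad C_j=D_jZ,$$
and for $j\le k$ let $B_j=C_j\cap C_{j+1}$. The pairs $E_j$ are distinct edges of a bipartite graph, and consecutive ones share a vertex. Thus $E_i\cup E_{i+1}$ has three elements and contains no third edge. Consequently
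$$D_i\subseteq D_j\iff i=j,\qquad D_i\cap D_{i+1}\subseteq D_j\iff j\in\{i,i+1\}.\tag{3}$$

**Definition 3.** The rule $\mathcal R_n$ has the conclusion $a\perp b\mid cdC_0$. Its premises are (2) with $M=C_0$, the statements
$$(a,b)\preceq(p_0,p_0')\mid cdC_0,\qquad p_0p_0'\perp cd\mid C_0,\tag{4}$$
and, for each $j=1,\dots,k$,
$$p_{j-1}p_{j-1}'\perp (C_l\setminus B_{j-1})\mid B_{j-1}\qquad(l=j-1,\ j),\tag{5}$$
$$p_{j-1}p_{j-1}'\perp w\mid C_j,\qquad tt'\perp w\mid C_j,\qquad (p_{j-1},p_{j-1}')\preceq(t,t')\mid wC_j,\tag{6}$$
$$p_{j-1}p_{j-1}'\perp tt'\mid C_j,\qquad (p_{j-1}t,\ p_{j-1}'t')\preceq(p_j,p_j')\mid C_j.\tag{7}$$

There are $9k+7<9n$ premises.

### 5.2. Layered random sets

Put $W=VE$. We specify a random subset of $\{0,1\}^N$ by its nonempty *layers* $\mathsf A_z\subseteq\{0,1\}^W$:
$$\mathsf A=\bigcup_{z\in\{0,1\}^Z}\mathsf A_z\times\{z\}.$$
For $U\subseteq W$, the variable $\xi_{UZ}$ is equivalent to the family $(\mathsf A_z^{\downarrow U})_z$. For $K,L,M\subseteq W$, condition (J) holds for $K\perp L\mid MZ$ exactly when every layer satisfies (J) for $K\perp L\mid M$.

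**Lemma 4.** *Let $\emptyset\ne S\subseteq W$, and let $\eta$ be a random string of $\ell$ bits. There are $\lceil\ell\,2^{1-|S|}\rceil$ layers, determined by $\eta$, with the following properties.*

(i) *Their projections to $U\subseteq W$ are jointly equivalent to $\eta$ if $S\subseteq U$. Otherwise they all equal $\{0,1\}^U$.*

(ii) *They satisfy (J) for $K\perp L\mid M$ if $S\not\subseteq KLM$, or $S\subseteq KM$, or $S\subseteq LM$.*

**Proof.** Give each bit of $\eta$ its own address, consisting of a layer and a point $y\in\{0,1\}^S$ with an odd number of ones. Start with full layers. For each bit equal to 1, delete from its layer all $x$ with $x^{\downarrow S}=y$.

ad (i). If $S\subseteq U$, the projections show exactly which addresses were deleted. Otherwise any point of $\{0,1\}^U$ can be extended, using a coordinate of $S\setminus U$, to a point with an even number of ones in $S$. Such points are never deleted.

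ad (ii). In the first case the projection to $KLM$ is full. In the second it is the projection to $KM$ times $\{0,1\}^L$, and so contains the join. The third case is symmetric. □

We call these layers the *record* $(S,\eta)$, and $S$ its *scope*.

### 5.3. The lower bound

**Theorem 1.** *Let $n\ge23$.*

(i) *$\mathcal R_n$ holds for every Bayesian assignment on a finite frame.*

(ii) *Every counterexample to $\mathcal R_n$, on any finite frame, has at least $2^{2^{n-13}}$ focal elements.*

(iii) *$\mathcal R_n$ has a counterexample on the binary frame.*

**Proof.** ad (i). This follows from Lemma 3.

ad (ii). In a counterexample the conclusion satisfies (J), by Lemma 3, so it violates (S). Fix a focal element $A$ with $r_A(a,b\mid cdC_0)\ge2$, and put
$$\rho_j=r_A(p_j,p_j'\mid C_j).$$
By (4) and Lemma 2(i), (iv),
$$\rho_0=r_A(p_0,p_0'\mid cdC_0)\ge2.$$

Let $1\le j\le k$. By (5) and Lemma 2(i),
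$$r_A(p_{j-1},p_{j-1}'\mid C_j)=r_A(p_{j-1},p_{j-1}'\mid B_{j-1})=\rho_{j-1}.$$
By (6) and Lemma 2(i), (iv),
$$\rho_{j-1}=r_A(p_{j-1},p_{j-1}'\mid wC_j)\le r_A(t,t'\mid wC_j)=r_A(t,t'\mid C_j).$$
By (7) and Lemma 2(ii), (iv),
$$\rho_j\ge r_A(p_{j-1}t,\ p_{j-1}'t'\mid C_j)=\rho_{j-1}\,r_A(t,t'\mid C_j)\ge\rho_{j-1}^2.$$
The number of focal elements is therefore at least $\rho_k\ge2^{2^k}$.

ad (iii). We proceed in five steps.

**A. Construction.** Take $\alpha,\beta,\gamma,\Gamma$ from Example 1. Let $\sigma_0=\alpha$ if $\gamma=1$, and let $\sigma_0$ be a fresh fair bit otherwise. Then $\sigma_0$ is fair and independent of $\gamma$, and $\alpha=\gamma\sigma_0$.

For $j=1,\dots,k$, let $\tau_j$ be a fresh uniform string of $2^{j-1}$ bits, and put $\sigma_j=(\sigma_{j-1},\tau_j)$. Thus $\sigma_j$ is a uniform string of $2^j$ bits. We use the following layers:

- for $0\le j\le k$ and $v\in\{p_j,p_j'\}$, the record $\big(v(D_j\cap D_{j+1}),\ \sigma_j\big)$;
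- for $1\le j\le k$, the records $(tD_j,\tau_j)$, $(t'D_j,\tau_j)$ and $(wD_j,\ \sigma_{j-1}\oplus\tau_j)$, where $\oplus$ is bitwise addition modulo 2;
- one *special layer*, consisting of all $x$ such that $x^{\downarrow D_0}$ has an even number of ones or $x^{\downarrow abcd}\in\Gamma$.

All remaining layers are full.

We check that there are enough layers. Records of the first kind have scopes of size $|W|-9$ and total length less than $4\cdot2^k$. Those of the second kind have scopes of size $|W|-8$ and total length less than $3\cdot2^k$. There are $5k+2$ records. Allowing for rounding and the special layer, we use at most
$$4\cdot2^{k+10-|W|}+3\cdot2^{k+9-|W|}+5k+3=\tfrac{11}{16}\,2^{|Z|}+5k+3$$
layers. This is at most $2^{|Z|}$, because $5k+3\le5\cdot2^{\lfloor k/2\rfloor-1}$ for $k\ge10$.

**B. Projections.** Let $U\subseteq V$ and $0\le j\le k$. For $j\ge1$ we have $D_0\not\subseteq D_j$, so the special layer has full projection to $UD_j$. For $j=0$, its projection is full over the even points of $\{0,1\}^{D_0}$. Over each odd point it is the cylinder with base $\Gamma^{\downarrow U\cap abcd}$.

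Now apply (3) and Lemma 4(i). For $j\ge1$, the variable $\xi_{UC_j}$ is equivalent to the collection of strings that the following table assigns to the members of $U$.

| $p_{j-1},\ p_{j-1}'$ | $t,\ t'$ | $w$ | $p_j,\ p_j'$ |
|---|---|---|---|
| $\sigma_{j-1}$ | $\tau_j$ | $\sigma_{j-1}\oplus\tau_j$ | $(\sigma_{j-1},\tau_j)$ |

For $j=0$, it is equivalent to $\Gamma^{\downarrow U\cap abcd}$, together with $\sigma_0$ if $U$ meets $\{p_0,p_0'\}$. In particular, every $\xi_{C_j}$ is constant.

Every scope contains exactly one member of $V$. By Lemma 4(ii), all records therefore satisfy (J) for every statement $K\perp L\mid MD_j$ with $K,L,M\subseteq V$.

**C. Premises (6) and (7).** Condition (J) follows from step B. The strings $\sigma_{j-1}$, $\tau_j$ and $\sigma_{j-1}\oplus\tau_j$ are pairwise independent, which gives (S) for the three statements written with $\perp$. In the four statements abbreviated by $\preceq$, the condition determines every string of the table, so (S) is trivial.

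**D. Premises (5).** Let $l\in\{j-1,j\}$. By (3), the only scopes contained in $p_{j-1}p_{j-1}'D_l$ are those of the two records of $\sigma_{j-1}$. Both lie in $p_{j-1}p_{j-1}'(D_{j-1}\cap D_j)$.

The special layer has full projection to $p_{j-1}p_{j-1}'D_l$. For $l=0$ this is because $p_0,p_0'$ are not among $a,b,c,d$. Thus (J) holds. Condition (S) holds because $\xi_{C_l}$ is constant.

**E. Premises (2) and (4), and the conclusion.** By step B, condition (J) reduces to (J) for $\Gamma$, with $p_0,p_0'$ erased from the statement. What remains is a premise of Example 1, or $a\perp b\mid cd$, or a statement with an empty side. These cases are covered by Example 1, by Lemma 3, and trivially, respectively.

Condition (S) for (2) follows from Example 1. For the three statements in (4), it holds because $(\gamma,\sigma_0)$ determines $\alpha$, because $p_0$ adds no information to $p_0'$, and because $\sigma_0$ is independent of $\gamma$.

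Finally, (S) for the conclusion says that $\alpha$ and $\beta$ are independent given $\gamma$, which is false. □

**Corollary 1.** *For $n\ge23$ there is a basic assignment on $n$ binary variables such that every assignment with the same conditional independence statements, on any finite frame, has at least $2^{2^{n-13}}$ focal elements.*

**Proof.** Take the assignment of Theorem 1(iii). Any assignment with the same statements is also a counterexample to $\mathcal R_n$. □

## 6. Deciding validity on binary frames

N2EXPTIME and 2EXPSPACE denote nondeterministic time and deterministic space $2^{2^{\mathrm{poly}}}$, respectively. We reduce from tilings, following Li [6] and Makowski [9]. The grid built from two pairs of variables comes from [6], and storing truth values in the transmission of a test bit comes from [6, 7]. Here a single binary variable will hold a doubly exponentially large coordinate, and ranks will replace the switches used in those papers.

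### 6.1. Two auxiliary assertions

**Lemma 5.** *The statements*
$$h\perp f,\qquad g\perp u\mid h,\qquad f\perp u\mid g\tag{8}$$
*imply (J) for $f\perp u$. For $0<\varepsilon\le1/5$, they are satisfied by four bits whose signs $s_f,s_g,s_h,s_u\in\{\pm1\}$ have the distribution*
$$\tfrac1{16}\big(1+\varepsilon s_gs_h+\varepsilon s_gs_f+\varepsilon s_hs_u+\varepsilon^2s_gs_u+\varepsilon^3s_fs_u\big).\tag{9}$$

**Proof.** Let $\mu,\nu$ be points of one focal element. By the first statement, that element contains a point $\lambda$ with $\lambda_f=\mu_f$ and $\lambda_h=\nu_h$. By the second, it contains $\lambda'$ with $\lambda'_g=\lambda_g$ and $\lambda'_u=\nu_u$. The third, applied to $\lambda,\lambda'$, gives a point with coordinates $\mu_f$ and $\nu_u$. This proves (J).

The function (9) is positive, sums to one, and has a uniform marginal on $fh$. Its marginals on $ghu$ and $fgu$ are
$$\tfrac18(1+\varepsilon s_gs_h)(1+\varepsilon s_hs_u)\quad\text{and}\quad\tfrac18(1+\varepsilon s_gs_f)(1+\varepsilon^2s_gs_u).$$
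These facts give (8). □

A *tile system* consists of a finite set $\Theta$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\Theta^2$ and a tile $\theta^*\in\Theta$. A *tiling* is a map $\vartheta:\{0,1,\dots\}^2\to\Theta$ with $\vartheta(0,0)=\theta^*$ such that, for all $i,j$,
$$(\vartheta(i,j),\vartheta(i+1,j))\in\mathrm{Hor},\qquad(\vartheta(i,j),\vartheta(i,j+1))\in\mathrm{Ver}.$$
We need the standard encoding of computations by tilings (see [15]) in the following form.

**Lemma 6.** *Let $\mathcal L\in\mathrm{N2EXPTIME}$. From a word $\omega$ one can compute in polynomial time a tile system and a number $k\ge2$, written in unary, such that, with $T=2^{2^k}-1$:*

(i) *if a tiling exists, then $\omega\in\mathcal L$;*

(ii) *if $\omega\in\mathcal L$, there is a tiling that uses $\theta^*$ only at the origin and satisfies $\vartheta(i,j)=\vartheta(\min(i,T),\min(j,T))$.*

**Proof.** Take a clocked nondeterministic machine for $\mathcal L$ with one one-way infinite tape and a unique first instruction. Choose $k$ polynomial in $|\omega|$ so that $|\omega|$ and the lengths of all runs are at most $T-3$. Let the accepting state repeat an idle instruction forever, and give rejecting states no instruction. An infinite run then exists exactly when $\omega\in\mathcal L$.

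Write configurations as rows of cells, with an end marker at position $-1$. The cell under the head also records the instruction to be executed. In row 0 only, cell $i$ bears the mark $\min(i,|\omega|+1)$. The tile at $(i,j)$ shows cells $i-1,i,i+1$ of row $j$.

The horizontal relation requires consistent overlaps and makes the marks spell out the initial configuration. The vertical relation preserves the end marker and requires the upper middle cell to be a legal update of the lower triple. With $\theta^*$ the first tile of row 0, tilings correspond to infinite runs. An accepting run gives the tiling in (ii). □

### 6.2. Complexity

**Theorem 2.** *Deciding whether a given rule holds for all basic assignments on the binary frame is co-N2EXPTIME-hard under polynomial-time many-one reductions. The problem belongs to 2EXPSPACE.*

**Proof.** For a rule of length $s$, take the masses of all nonempty subsets of the frame as real unknowns. By Definition 1, the existence of a counterexample is an existential sentence over the reals of length $2^{2^{O(s)}}$. Such sentences are decidable in space polynomial in their length [1]. This gives the upper bound.

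For the lower bound, take the output of Lemma 6. We construct a rule that has a binary counterexample exactly when $\omega\in\mathcal L$.

**A. Construction.** Let $G=\{x_0,x_1,y_0,y_1\}$. For $i,j\in\{0,1\}$ and $\theta\in\Theta$, introduce the following *basic propositions* $\pi$, each with a set of arguments $G_\pi$:

- $\mathrm{Right}_i$, with arguments $x_0x_1$;
- $\mathrm{Up}_j$, with arguments $y_0y_1$;
- $\mathrm{Tile}^\theta_{ij}$, with arguments $x_iy_j$.

A *pattern* is a truth assignment to them such that, for all $i,j$:

- $\mathrm{Tile}_{ij}^\theta$ is true for exactly one tile $\theta=\theta_{ij}$;
- if $\mathrm{Right}_i$ is true, then $(\theta_{ij},\theta_{1-i,j})\in\mathrm{Hor}$;
- if $\mathrm{Up}_j$ is true, then $(\theta_{ij},\theta_{i,1-j})\in\mathrm{Ver}$.

There are at most $16|\Theta|^4$ patterns. We regard each as an additional proposition.

We next form *blocks* of propositions. One block consists of all patterns. For each basic $\pi$, another consists of $\pi$ and the patterns in which $\pi$ is false. If exactly one member of every block is true, then the truth values of the basic propositions form a pattern, namely the true one.

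Five propositions are *required*, each with an *anchor* $H_\pi\subseteq G$. They are $\mathrm{Right}_i$ with anchor $x_i$, $\mathrm{Up}_j$ with anchor $y_j$, and $\mathrm{Tile}_{00}^{\theta^*}$ with anchor $\emptyset$.

The variables of the rule are those of $G$, a set $Z$ of $k$ variables, the variables $f,f',g,h,u$, and two variables $v_\pi,v_\pi'$ for every proposition. The conclusion is $f\perp u$. The premises are as follows.

(P1) The statements (8) and $u\perp f\mid f'$.

(P2) $x_0\perp x_1\mid Z$, $\ y_0\perp y_1\mid Z$, $\ x_0x_1\perp y_0y_1\mid Z$, and $ff'\perp GZ$.

(P3) For every basic $\pi$: $\ v_\pi v_\pi'\perp(G\setminus G_\pi)\mid G_\pi Z$.

(P4) For every block $\{\pi_1,\dots,\pi_b\}$, with $K_l=\{v_{\pi_1},\dots,v_{\pi_l}\}$ and $K_l'$ its primed copy:
$$K_{l-1}K_{l-1}'\perp v_{\pi_l}v_{\pi_l}'\mid GZ\qquad(2\le l\le b),$$
$$(K_b,K_b')\preceq(f,f')\mid GZ,\qquad(f,f')\preceq(K_b,K_b')\mid GZ.$$

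(P5) For every required $\pi$: $\ u\perp f\mid v_\pi$, $\ fv_\pi\perp H_\pi Z$, and $f\perp v_\pi\mid v_\pi'GZ$.

This rule is computable in polynomial time.

**B. A binary counterexample yields a tiling.** By Lemma 5 the conclusion satisfies (J), so $r(f,u)\ge2$. By (P1) and Lemma 2(iii), also $r(f,f')\ge2$. As $\xi_f$ has at most three values, $r(f,f')$ is 2 or 3. For every focal element $A$ and every block, Lemma 2 with (P2) and (P4) gives
$$\prod_{l=1}^b r_A(v_{\pi_l},v_{\pi_l}'\mid GZ)=r_A(f,f'\mid GZ)=r(f,f').$$

Call $\pi$ *true at $A$* if $r_A(v_\pi,v_\pi'\mid GZ)>1$. Since the product is prime, exactly one member of each block is true. The basic propositions therefore form a pattern at every $A$. By (P3) and Lemma 2(i), the truth of a basic $\pi$ depends only on $A^{\downarrow G_\pi Z}$.

We claim that for every required $\pi$ and every value $B$ of $\xi_{H_\pi Z}$, the proposition $\pi$ is true at some $A$ with $A^{\downarrow H_\pi Z}=B$.

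Suppose not. The last statement of (P5) and Lemma 2(iii) give $r_A(f,v_\pi\mid GZ)=1$ for all these $A$. Thus $\xi_f$ and $\xi_{v_\pi}$ are independent given any value of $\xi_{GZ}$ that projects to $B$. By (P2), $\xi_f$ has the same distribution under each of these conditions. Averaging shows that the two variables are independent given $\xi_{H_\pi Z}=B$. By the second statement of (P5), they are then unconditionally independent. But the first statement of (P5) gives $r(v_\pi,f)\ge r(u,f)\ge2$. This contradiction proves the claim.

Now fix a value of $\xi_Z$. For $v\in G$, let $\mathcal D_v$ be the set of values of $\xi_{vZ}$ compatible with it. By (P2), these four variables are conditionally mutually independent, so every quadruple in $\prod_{v\in G}\mathcal D_v$ occurs. Also by (P2), each $\xi_{G_\pi Z}$ is the join of its two variables $\xi_{vZ}$. Every quadruple thus has a pattern, and the truth of a basic proposition depends only on its two arguments.

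By the claim, choose $X^0\in\mathcal D_{x_0}$ and $Y^0\in\mathcal D_{y_0}$ making $\mathrm{Tile}_{00}^{\theta^*}$ true. Given $X^l\in\mathcal D_{x_i}$, where $i=l\bmod2$, choose $X^{l+1}\in\mathcal D_{x_{1-i}}$ so that $\mathrm{Right}_i$ is true for this pair. Choose $Y^1,Y^2,\dots$ in the same way, using $\mathrm{Up}_j$.

Let $\vartheta(l,l')$ be the tile $\theta$ for which $\mathrm{Tile}^\theta_{l\bmod2,\;l'\bmod2}$ is true at $(X^l,Y^{l'})$. The pattern of the quadruple formed by $X^l,X^{l+1},Y^{l'},Y^{l'+1}$ gives both adjacency conditions at $(l,l')$. Hence $\vartheta$ is a tiling, and $\omega\in\mathcal L$.

**C. A word of $\mathcal L$ yields a binary counterexample.** Take $\vartheta$ from Lemma 6(ii). We first define ordinary random variables $\chi_v$ for $v\notin Z$.

Let $\chi_G=(\chi_{x_0},\chi_{x_1},\chi_{y_0},\chi_{y_1})$ be uniform on $\{0,\dots,T\}^4$. Declare $\mathrm{Right}_i$ true if $\chi_{x_{1-i}}=\min(\chi_{x_i}+1,T)$, and treat $\mathrm{Up}_j$ likewise. Declare $\mathrm{Tile}_{ij}^\theta$ true if $\vartheta(\chi_{x_i},\chi_{y_j})=\theta$. By Lemma 6(ii), these values form a pattern. Declare that pattern true and all others false.

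Let $\varphi$ be a fair bit independent of $\chi_G$, and put $\chi_f=\chi_{f'}=\varphi$. Let $\chi_{v_\pi}$ and $\chi_{v'_\pi}$ both equal $\varphi$ if $\pi$ is true, and 0 otherwise.

At each of the five points
$$(1,2,1,1),\quad(2,1,1,1),\quad(1,1,1,2),\quad(1,1,2,1),\quad(0,0,0,0)$$
exactly one required proposition is true, a different one at each. At $(1,1,1,1)$ none is true. Let $\psi$ equal $(T+1)^4$ at the five points, $-4(T+1)^4$ at $(1,1,1,1)$, and 0 elsewhere. Then
$$\mathbb E\,\psi(\chi_G)=1,\qquad\mathbb E[\psi(\chi_G)\mid\pi\text{ is false}]=0\quad\text{for every required }\pi.\tag{10}$$

For sufficiently small $\varepsilon\in(0,1/5]$, define the bit $\chi_u$ by
$$P(\chi_u=1\mid\varphi,\chi_G)=\tfrac12(1-\varepsilon^3)+\varepsilon^3\varphi\,\psi(\chi_G).$$
By (10), the pair $(\chi_f,\chi_u)$ has the marginal distribution prescribed by (9). We can therefore adjoin bits $\chi_g,\chi_h$ so that the four bits have distribution (9).

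Number the $2^k$ binary digits of an element of $\{0,\dots,T\}$ by the points $z\in\{0,1\}^Z$. Let $\mathsf A$ contain exactly one point over each $z$. Its coordinate $v\in G$ is digit $z$ of $\chi_v$, and its coordinate $v\notin GZ$ is $\chi_v$.

Condition (J) holds whenever the condition of a statement contains $Z$, since $z$ determines the point. It also holds whenever one side avoids $GZ$, since those coordinates are constant on $\mathsf A$. These two cases cover all premises.

For $U$ disjoint from $Z$, the variable $\xi_{UZ}$ is equivalent to $\chi_U$. For $U$ disjoint from $GZ$, we have $\xi_U=\{\chi_U\}$. It thus remains to check the premises, with $Z$ erased, for the ordinary variables $\chi$.

- (P1) follows from Lemma 5 and $\chi_{f'}=\chi_f$.
- (P2) and (P3) hold because $\varphi$ and the four coordinates of $\chi_G$ are independent, and each basic proposition depends only on its arguments.
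- In (P4), once $\chi_G$ is given, one pair of the block equals $(\varphi,\varphi)$ and all other pairs vanish. So the first statements have a constant side. In the remaining ones, the condition determines $\varphi$ and hence both sides.
- For the first statement of (P5), note that $\chi_{v_\pi}=1$ determines $\varphi$. Given $\chi_{v_\pi}=0$, equation (10) shows that $\chi_u=1$ has probability $(1-\varepsilon^3)/2$ for either value of $\varphi$.
- The second statement of (P5) is trivial for the empty anchor. For the other anchors it holds because $\pi$ is true with probability $1/(T+1)$ given any value of the anchor. The third holds because $\chi_{v_\pi}=\chi_{v'_\pi}$.

Since $\varepsilon>0$, the bits $\chi_f$ and $\chi_u$ are dependent. The conclusion therefore fails. □

**Remark.** By the time hierarchy theorem, there is $\delta>0$ such that no algorithm decides the problem of Theorem 2 in time $2^{2^{s^\delta}}$ on rules of length $s$. Moreover, the problem has no polynomial-time reduction to its Bayesian counterpart unless EXPSPACE = N2EXPTIME.

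## 7. Conclusions

For the conditional independence of [3], a rule may hold for all probability distributions and all finite relations and still fail on four binary variables. For $n\ge23$, the worst-case size of a smallest binary counterexample lies between $2^{2^{n-13}}$ and $2^{2^n}$ focal elements, and linearly many premises suffice for the lower bound. Theorem 2 shows that the obstacle is not merely the listing of focal elements: any method of deciding rules on binary frames needs doubly exponential time in the worst case.

The constant 13 has not been optimized, and the exact complexity between co-N2EXPTIME and 2EXPSPACE is left open. All our proofs rest on Lemma 1, so they make no claim about conditional non-interactivity, the other notion discussed in [3].

## References

[1] J. Canny, Some algebraic and geometric computations in PSPACE, in: Proceedings of STOC 1988, pp. 460–467.

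[2] R. Fagin, Multivalued dependencies and a new normal form for relational databases, ACM Transactions on Database Systems 2 (1977) 262–278.

[3] R. Jiroušek, J. Vejnarová, Compositional models and conditional independence in evidence theory, International Journal of Approximate Reasoning 52 (2011) 316–334.

[4] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

[5] A.R. Lehman, E. Lehman, Network coding: does the model need tuning?, in: Proceedings of SODA 2005, pp. 499–504.

[6] C.T. Li, The undecidability of conditional affine information inequalities and conditional independence implication with a binary constraint, arXiv:2104.05634.

[7] C.T. Li, The undecidability of network coding with some fixed-size messages and edges, arXiv:2109.08991.

[8] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461.

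[9] M. Makowski, On the complexity of the conditional independence implication problem with bounded cardinalities, in: Proceedings of MFCS 2024; arXiv:2408.02550.

[10] F. Matúš, Conditional independences among four random variables II, Combinatorics, Probability and Computing 4 (1995) 407–417.

[11] C.E. Shannon, Communication theory of secrecy systems, Bell System Technical Journal 28 (1949) 656–715.

[12] P. Šimeček, Conditional-independence structures of four binary variables, arXiv:2612.43101.

[13] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference, vol. B, Kluwer, 1992, pp. 377–396.

[14] M. Studený, Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities, IEEE Transactions on Information Theory 67 (2021) 7030–7049.

[15] P. van Emde Boas, The convenience of tilings, in: Complexity, Logic, and Recursion Theory, Marcel Dekker, 1997, pp. 331–363.

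[16] J. Vejnarová, On conditional independence in evidence theory, in: Proceedings of ISIPTA'09, Durham, 2009.
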